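\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Limits of explicit second-order directions for couple-constrained minimax problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second-order optimality conditions of Ma and Ye for calm local minimax points ask, for each critical direction $u$, for an inner direction $h$ that works for all relevant multipliers at once. Their explicit formula supplies one when the multiplier is unique. We study how far this can be extended, assuming a polyhedral outer feasible set, the Mangasarian--Fromovitz constraint qualification, and a negative definite inner Lagrangian Hessian at every multiplier. If the multipliers form a segment, then $h$, when it exists, can be chosen in the field generated by $u$ and the derivatives of the data. In general it can be chosen in a finite extension with a single real embedding, and every such extension is needed for some problem with three quadratic constraints. Hence there is no formula in radicals. With $m\ge4$ inner variables, $h$ may require a root of an equation of degree at least $(2^m-1)/3$. Under the strict, sufficient condition, finitely many linear maps $u\mapsto h$ are enough, but for each $k\ge4$ a problem with two outer variables and $4k$ quadratic constraints needs at least $2^{2^k}$ of them. The lower bounds apply to every admissible choice of $h$.

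\vskip 10pt
\noindent{\bf Key words.}\quad Minimax problem, Coupled constraints, Calm local minimax point, Second-order optimality condition, Nonunique multipliers, Galois group
\end{abstract}

\section{Introduction}

This paper is concerned with the minimax problem
\begin{equation}\label{minimax}\tag{Min-Max}
\min_{x\in X}\max_{y\in Y(x)}f(x,y),
\end{equation}
where $X\subseteq\R^n$ is a convex polyhedron,
$$Y(x):=\{y\in\R^m\mid \varphi_i(x,y)\le0,\ i\in I,\ \ \varphi_i(x,y)=0,\ i\in I_0\},$$
and $f$ and the $r$ constraint functions $\varphi_i$ are twice continuously differentiable.

A feasible pair $(\bar x,\bar y)$ is a local minimax point if there is a radius function $\tau$, with $\tau(\delta)\to0$ as $\delta\downarrow0$, such that
$$f(\bar x,y)\le f(\bar x,\bar y)\le\max_{y'\in Y(x)\cap\mathbb{B}_{\tau(\delta)}(\bar y)}f(x,y')$$
for all small $\delta>0$, all $x\in X\cap\mathbb{B}_\delta(\bar x)$ and all $y\in Y(\bar x)\cap\mathbb{B}_\delta(\bar y)$. The notion is due to Jin et al.\ \cite{JNJ20}, and to Dai and Zhang \cite{DaiZhang} for coupled constraints. The point is called calm if one can take $\tau(\delta)=\kappa\delta$ \cite{MYYZ,MaYe}.

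Ma and Ye \cite[Theorem 5.2]{MaYe} derived second-order conditions for calm local minimax points under the Mangasarian--Fromovitz constraint qualification (MFCQ). Let $L:=f-\beta^T\varphi$ be the inner Lagrangian and put
$$Q_\beta(u,h):=\nabla^2_{(x,y)}L(\bar x,\bar y,\beta)((u,h),(u,h)).$$
For polyhedral $X$, their necessary condition says that for each critical direction $u$,
\begin{equation}\label{cond}
\exists\,h\in C(u)\quad\forall\,\beta\in\Lambda(u):\qquad Q_\beta(u,h)\ge0.
\end{equation}
Here $C(u)$ is a polyhedron of inner directions and $\Lambda(u)$ is a polytope of multipliers; see Section~\ref{prelim}. Their sufficient condition has a strict inequality in \eqref{cond}. We call a vector $h$ as in \eqref{cond} a \emph{certifying direction}. It describes, to first order, a reply of the maximizing player to the move $u$.

One of the main aims of \cite{MaYe} is to make $h$ explicit. Under the Jacobian uniqueness condition of \cite{DaiZhang}, one can take $h$ linear in $u$. Under MFCQ, given a multiplier with $\nabla^2_{yy}L(\bar x,\bar y,\beta)\prec0$, \cite[Corollary 5.2]{MaYe} gives a formula for
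\begin{equation}\label{hbeta}
h_\beta(u):=\argmax_{h\in C(u)}Q_\beta(u,h).
\end{equation}
This vector depends on $\beta$. If the multiplier is unique, it is a certifying direction whenever one exists. It is then obtained from the data by arithmetic operations, and it is piecewise linear in $u$ with at most $2^r$ pieces. MFCQ allows many multipliers, however, and it is natural to ask whether a certifying direction can still be written down.

To state the answer, let $F\subseteq\R$ be a field containing the entries of $u$ and of the first and second derivatives of $f$ and $\varphi$ at $(\bar x,\bar y)$. Assume MFCQ, the first-order necessary conditions, and
\begin{equation}\label{ND}\tag{ND}
\nabla^2_{yy}L(\bar x,\bar y,\beta)\prec0\quad\text{for every multiplier }\beta.
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We identify the numbers needed to write down $h$. Suppose that a certifying direction exists. If $\dim\Lambda(u)\le1$, there is one in $F^m$. In general there is one in a finite extension of $F$ with a single real embedding, hence of odd degree (Theorem~\ref{field}). Every such extension is needed already when $\dim\Lambda(u)=2$, so there is no formula in radicals (Theorem~\ref{converse}). If definiteness is assumed at only one multiplier, as in \cite{MaYe}, radicals fail even for a segment (Proposition~\ref{two}).

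\item We show that solving equations of moderate degree does not help. For each $m\ge4$ there is a problem with rational quadratic data whose only certifying direction has Galois group $S_d$ with $d\ge(2^m-1)/3$ (Theorem~\ref{galois}).

\item We show that the strict inequality restores piecewise linear directions (Proposition~\ref{finite}), but that the number of pieces can be doubly exponential, even with $n=2$ and small integer coefficients. A corresponding bound holds for rational pieces of any degree (Theorem~\ref{size}).
\end{itemize}

The direction maximizing $\min_{\beta\in\Lambda(u)}Q_\beta(u,\cdot)$ is familiar from sensitivity analysis \cite{AusCom,Shapiro}. Under a constant rank condition it solves a single quadratic program \cite{RalphDempe}, and segments of multipliers are known to be special for second-order conditions in nonlinear programming \cite{BacTrad}. Optimal solutions of polynomial problems generically have high algebraic degree \cite{NieRan}, and Galois theory has been used to exclude closed forms for them \cite{Bajaj,BDEG}. Such results give no lower bound for \eqref{cond}, because $h$ need not be optimal: if the optimal value is positive, there is always a solution in $F^m$. We must therefore construct convex quadratic systems \emph{all} of whose solutions are complicated. In this respect the closest works are those of Vavasis \cite{Vavasis} on rational solutions of one quadratic inequality, of Bienstock et al.\ \cite{BDH} on irrational and very long solutions of polynomial systems, and of Scheiderer \cite{Scheiderer} on sums of squares without rational representations.

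Section~\ref{prelim} fixes the notation and the facts that we quote. Section~\ref{model} introduces the class of problems used in all our examples. Sections~\ref{nec} and~\ref{suf} treat the necessary and the sufficient condition, respectively, and Section~\ref{concl} concludes.

\section{Notations and Preliminaries}\label{prelim}

{\bf Notations:} We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, $\mathbb{B}_\delta(z)$ for a closed Euclidean ball, and $T_X(\bar x)$ for the tangent cone. For a polynomial $W$, $\|W\|_1$ is the sum of the absolute values of its coefficients. Symmetric matrices are identified with quadratic forms. The field generated by $F$ and the entries of a vector $h$ is $F(h)$. The symmetric and alternating groups are $S_d$ and $A_d$.

All derivatives of the data are evaluated at $(\bar x,\bar y)$. Let $\bar I\subseteq I$ index the active inequalities, and let
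$$\Lambda:=\{\beta\in\R^r\mid\nabla_yL(\beta)=0,\ \beta_i\ge0\ (i\in\bar I),\ \beta_i=0\ (i\in I\setminus\bar I)\}.$$
We assume throughout that MFCQ holds for $Y(\bar x)$ at $\bar y$ and that
\begin{equation}\label{first}
\Lambda\ne\emptyset,\qquad\nabla_xL(\beta)^Tu\ge0\quad\forall\beta\in\Lambda,\ u\in T_X(\bar x).
\end{equation}
Under MFCQ, \eqref{first} holds at every calm local minimax point \cite[proof of Theorem 5.1]{MaYe}, and $\Lambda$ is a polytope. Define
\begin{align*}
C_{\min}&:=\Big\{u\in T_X(\bar x)\ \Big|\ \min_{\beta\in\Lambda}\nabla_xL(\beta)^Tu=0\Big\},\qquad
\Lambda(u):=\argmin_{\beta\in\Lambda}\nabla_xL(\beta)^Tu,\\
C(u)&:=\{h\mid\nabla\varphi_i^T(u,h)\le0\ (i\in\bar I),\ \nabla\varphi_i^T(u,h)=0\ (i\in I_0),\ \nabla f^T(u,h)=0\}.
\end{align*}
By linear programming duality these are the sets $C_{\min}$, $\Lambda^2_{\max}$ and $C(\bar x,\bar y;u)$ of \cite{MaYe}. The outer multipliers do not enter the Hessian, since $X$ is polyhedral.

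\begin{definition}[single real embedding]
A finite extension $F\subseteq F'\subseteq\R$ has a single real embedding if the inclusion is the only homomorphism $F'\to\R$ that fixes $F$.
\end{definition}

Equivalently, $F'=F(\theta)$, where $\theta$ is the only real root of its minimal polynomial over $F$. The degree of such an extension is odd.

\begin{proposition}[Galois groups of fibers]\label{facts}
Let $Z$ be a smooth irreducible complex variety of dimension $N$, and let $Z\to\C^N$ be a proper dominant morphism of degree $d$.
\begin{itemize}
\item[(i)] {\rm\cite{Harris}} Suppose that the ordered pairs of distinct points lying in a common fiber form an irreducible variety, and that some fiber consists of one double point and otherwise simple points. Then the monodromy group is doubly transitive and contains a transposition, so it is $S_d$.
\item[(ii)] {\rm(Hilbert's irreducibility theorem \cite[Chapter 9]{Lang})} If the morphism is defined over $\Q$ and has monodromy group $S_d$, then the points of $\Q^N$ whose fiber consists of $d$ points with Galois group $S_d$ are dense in $\R^N$.
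\end{itemize}
\end{proposition}

We also use the elementary fact that a subgroup of $S_5$ whose order is divisible by $15$ contains $A_5$.

\section{Certifying directions for the minimax problem}\label{model}

\begin{definition}[certifying direction]
Let $u\in C_{\min}$. A vector $h\in C(u)$ is a certifying direction for $u$ if $Q_\beta(u,h)\ge0$ for all $\beta\in\Lambda(u)$. It is strictly certifying if all these inequalities are strict.
\end{definition}

Under \eqref{ND}, the function $Q_\beta(u,h)$ has a saddle point on $\Lambda(u)\times C(u)$. So if a certifying direction exists, then $h_\beta(u)$ is one for a suitable $\beta$. Our lower bounds can thus also be read as bounds on the difficulty of choosing $\beta$ in \eqref{hbeta}.

All our examples have the following form. Given a polyhedral cone $X$ and quadratic forms $q_1,\dots,q_r$ on $\R^n\times\R^\ell$, let $m=\ell+1$, $y=(y_0,z)$, and consider
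\begin{equation}\label{P}\tag{P}
\min_{x\in X}\ \max_{y}\ \{\,y_0\mid y_0+y_0^2\le q_j(x,z),\ j=1,\dots,r\,\}
\end{equation}
at $(\bar x,\bar y)=(0,0)$.

\begin{lemma}[the model problem]\label{modellemma}
Suppose that $q_1(0,\cdot)\prec0$ and that for each $x\in X$ the system
\begin{equation}\label{system}
q_j(x,z)\ge0,\qquad j=1,\dots,r,
\end{equation}
has a solution $z$. Then:
\begin{itemize}
\item[(i)] $Y(x)$ is nonempty and compact for $x\in X$, and the origin is a calm local minimax point of \eqref{P} at which MFCQ holds.
\item[(ii)] $C_{\min}=X$, and $\Lambda(u)=\Lambda$ is the unit simplex of $\R^r$. Condition \eqref{ND} holds if $q_j(0,\cdot)\prec0$ for all $j$.
\item[(iii)] The (strictly) certifying directions for $u$ are the vectors $(0,z)$ such that $z$ solves \eqref{system} (strictly) with $x=u$.
\end{itemize}
\end{lemma}
\begin{proof}
The first constraint bounds $Y(x)$ and gives $y_0\le0$ on $Y(0)$. Since $q_1(0,\cdot)\prec0$, there is $\kappa$ such that each solution of \eqref{system} satisfies $\|z\|\le\kappa\|x\|$. For such $z$ the point $(0,z)$ lies in $Y(x)$ and has objective value $0$. So the origin is a calm local minimax point.

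At the origin, the objective and all constraints have the same gradient, namely the unit vector of the coordinate $y_0$. This gives MFCQ, the formulas for $\Lambda(u)$ and $C_{\min}$, and $C(u)=\{0\}\times\R^\ell$. The remaining claims follow from
$Q_\beta(u,(h_0,z))=-2h_0^2+2\sum_j\beta_jq_j(u,z)$.
\end{proof}

In \eqref{P}, every $y=(y_0,z)\in Y(x)$ with $f(x,y)\ge f(0,0)$ satisfies \eqref{system}. Our lower bounds therefore apply also to every reply of the maximizing player that witnesses the local minimax property.

It is essential to use all multipliers. For $n=\ell=1$, $q_1=x^2-z^2$, $q_2=-x^2-z^2$ and $\beta=(1,0)$, we have $Q_\beta(u,h_\beta(u))=2u^2$. Yet $y_0<0$ on $Y(x)$ for $x\ne0$, so the origin is not a local minimax point. Thus the sufficient test in \cite[Corollary 5.2]{MaYe} has to be applied at every $\beta\in\Lambda(u)$.

\section{Directions in the necessary optimality condition}\label{nec}

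We first give the positive result.

\begin{theorem}[the field of a certifying direction]\label{field}
Assume \eqref{ND}. Let $u\in C_{\min}$ have a certifying direction, and let $F\subseteq\R$ be a field containing the entries of $u$ and of the first and second derivatives of $f$ and $\varphi$ at $(\bar x,\bar y)$.
\begin{itemize}
\item[(a)] There is a certifying direction $h$ such that $F(h)$ is a finite extension of $F$ with a single real embedding.
\item[(b)] If $\dim\Lambda(u)\le1$, there is a certifying direction in $F^m$.
\end{itemize}
\end{theorem}
\begin{proof}
The vertices $\beta^j$ of $\Lambda(u)$ have entries in $F$. So the functions $p_j:=Q_{\beta^j}(u,\cdot)$ are strictly concave quadratic polynomials over $F$, and the certifying directions form the set
$$H=\{h\in C(u)\mid p_j(h)\ge0\ \forall j\}.$$
The polyhedron $C(u)$ is defined over $F$, so its points with entries in $F$ are dense in it. If some point of $H$ makes all $p_j$ positive, then $H$ meets $F^m$ and both claims follow.

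Assume that there is no such point. The midpoint of two distinct points of $H$ would be one, so $H=\{h^*\}$. By the Tarski--Seidenberg principle, $h^*$ is algebraic over $F$.

(a) Delete from the description of $H$ all inequalities that are inactive at $h^*$. The resulting set is convex and agrees with $H$ near $h^*$, so it is again $\{h^*\}$. A homomorphism $F(h^*)\to\R$ fixing $F$ sends $h^*$ to a real point at which all the remaining constraints hold with equality. It therefore fixes $h^*$.

(b) Write $p_0,p_1$ for the two polynomials, which may coincide, and put $p_\lambda:=(1-\lambda)p_0+\lambda p_1$. Let $A$ be the affine space on which the constraints of $C(u)$ active at $h^*$ hold with equality. It is defined over $F$, so we may assume $\dim A>0$ and choose coordinates on $A$ over $F$. It suffices to show that $h^*$ maximizes $p_\lambda$ on $A$ for some $\lambda\in F\cap[0,1]$, since $h^*$ then solves a nonsingular linear system over $F$.

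The point $h^*$ is a local maximizer of $\min\{p_0,p_1\}$ on $A$ with value $0$. Hence it maximizes $p_{\lambda^*}$ on $A$, with value $0$, for some $\lambda^*\in[0,1]$. We may assume $0<\lambda^*<1$, and then $p_0(h^*)=p_1(h^*)=0$. With $\sigma:=\lambda-\lambda^*$, we can write on $A$
$$p_\lambda(h^*+w)=2\sigma b^Tw-w^T(B+\sigma B')w,\qquad B\succ0.$$
If $b=0$, then $h^*$ maximizes $p_0$ on $A$ and we are done. Let $b\ne0$.

On $[0,1]$ the value $\psi(\lambda):=\max_Ap_\lambda$ is a rational function with coefficients in $F$. Diagonalizing $B$ and $B'$ simultaneously over $\R$ gives
$$\psi(\lambda)=\sigma^2\sum_i\frac{c_i}{1+\sigma\nu_i}=\sigma\chi(1/\sigma),\qquad\chi(s):=\sum_i\frac{c_i}{s+\nu_i},$$
where the $\nu_i$ are real and the $c_i\ge0$ are not all zero. The function $\chi$ has nonzero imaginary part off the real axis, and $\chi'<0$ at its real zeros. Hence $\lambda^*$ is a double zero of $\psi$ and all other complex zeros of $\psi$ are simple. The greatest common divisor of the reduced numerator of $\psi$ and the derivative of that numerator is therefore $\lambda-\lambda^*$. This divisor has coefficients in $F$, so $\lambda^*\in F$.
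\end{proof}

Part (b) applies, in particular, when the active gradients $\nabla_y\varphi_i$ satisfy only one linear relation. To show that both parts are sharp, we construct quadratic forms over $\R$ and then move them to $F$ without losing their common zeros. Products of conjugate linear forms are also the starting point of \cite{Scheiderer}.

\begin{lemma}\label{density}
Let $p\in F[s]$ have degree $d$ and distinct complex roots, let $v(s):=(1,s,\dots,s^{d-1})^T$, and let $\pi:\C\to\C^k$ be a polynomial map over $F$. Let $\mathcal W$ be the real vector space of pencils $M(\xi)=M_0+\sum_{i=1}^k\xi_iM_i$ of real symmetric $d\times d$ matrices such that
$$M(\pi(\rho))v(\rho)=0,\qquad v(\rho)^TM_iv(\rho)=0\quad(i=0,\dots,k)$$
for every root $\rho$ of $p$. Let $(w_\rho)$ be the linear forms dual to the basis $(v(\rho))$ of $\C^d$.
\begin{itemize}
\item[(i)] The pencils with entries in $F$ are dense in $\mathcal W$.
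\item[(ii)] Let $\rho\ne\rho'$ be roots that are both real or are complex conjugates. If a real affine function $l$ vanishes at $\pi(\rho)$ and $\pi(\rho')$, then $l(\xi)w_\rho w_{\rho'}\in\mathcal W$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The conditions say that certain polynomials in $s$ are divisible by $p$. These are linear equations over $F$ in the entries of the $M_i$.

(ii) The form $w_\rho w_{\rho'}$ is real and vanishes at every basis vector. Its matrix annihilates all basis vectors other than $v(\rho)$ and $v(\rho')$. For these two, the factor $l$ vanishes.
\end{proof}

\begin{theorem}[three constraints give every admissible field]\label{converse}
Let $F\subsetneq F'\subseteq\R$ be a finite extension of degree $d$ with a single real embedding. There is a problem \eqref{P} with coefficients in $F$, with $X=\R$, $m=d$ and $r=3$, such that the origin is a calm local minimax point satisfying MFCQ and \eqref{ND}, the direction $u=1$ has exactly one certifying direction $h$, and $F(h)=F'$.
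\end{theorem}
\begin{proof}
Write $F'=F(\theta)$. Apply Lemma~\ref{density} to the minimal polynomial of $\theta$ and to $\pi(s)=(s,s^2)$. By part (ii), the pencil
$$M(\xi)=\sum_{\operatorname{Im}\rho>0}\big(\xi_2-2\xi_1\operatorname{Re}\rho+|\rho|^2\big)\,w_\rho w_{\bar\rho}$$
belongs to $\mathcal W$. On $\R^d$ we have $M(\pi(\theta))=\sum|\theta-\rho|^2|w_\rho|^2$. Since $\theta$ is the only real root, this form is positive semidefinite with kernel $\R v(\theta)$. Write the points of $\R^d$ as $(x,z)$ with $x\in\R$. Then $M(\pi(\theta))$ is positive definite on the hyperplane $x=0$. By part (i), we may replace $M$ by a pencil in $\mathcal W$ with entries in $F$ for which this remains true.

Choose a small triangle with rational vertices $\xi^1,\xi^2,\xi^3$ that contains $\pi(\theta)$, and put $q_j:=-M(\xi^j)$. Then $q_j(0,\cdot)\prec0$ and $q_j(v(\theta))=0$ for all $j$. Let $v(\theta)=(1,z^*)$. Then $xz^*$ solves \eqref{system} for each $x\in\R$, so Lemma~\ref{modellemma} applies.

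The form $q:=-M(\pi(\theta))$ is a convex combination of the $q_j$, and its matrix annihilates $v(\theta)$. Thus $q(1,z)=q(0,z-z^*)<0$ for $z\ne z^*$. The only certifying direction for $u=1$ is therefore $(0,\theta,\theta^2,\dots,\theta^{d-1})$.
\end{proof}

For example, $s^5-s-1$ has one real root and Galois group $S_5$ over $\Q$. So three rational quadratic constraints already exclude a formula in radicals. Next we show that Theorem~\ref{field}(b) needs definiteness at more than one multiplier.

\begin{proposition}[two constraints, one definite Hessian]\label{two}
There is a problem \eqref{P} with rational coefficients, $X=\R$ and $r=2$, such that the origin is a calm local minimax point satisfying MFCQ, $\nabla^2_{yy}L(\beta)\prec0$ for $\beta=(1,0)$, and no certifying direction for $u=1$ is expressible by radicals over $\Q$.
\end{proposition}
\begin{proof}
The polynomial $g(s)=s(s^2-1)(s^2-4)-1$ has five real roots, four below $1$ and one above $2$. Modulo $5$ it is the irreducible polynomial $s^5-s-1$. Modulo $11$ its only roots are $5$ and $-3$, and both are simple. Its Galois group thus contains a $5$-cycle and a $3$-cycle, and is not solvable.

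Let $\lambda_1,\dots,\lambda_4<0<\lambda^*$ be the roots of $g(s+3/2)$. Apply Lemma~\ref{density} with $F=\Q$, $p(s)=g(s^2+3/2)$ and $\pi(s)=s^2$. Write $v_\pm,w_\pm$ for the vectors and forms attached to $\pm\sqrt{\lambda^*}$, and $w_i$ for the form attached to a square root of $\lambda_i$. The pencil
$$M(\xi)=\sum_{i=1}^4(\xi-\lambda_i)|w_i|^2+(\xi-\lambda^*)w_+w_-$$
lies in $\mathcal W$. It has two properties: $M(\lambda^*)$ is positive semidefinite with kernel $U:=\operatorname{span}\{v_+,v_-\}$, and $M_1=c\,w_+w_-$ on $U$ for some $c>0$. Both properties are open in $\mathcal W$, so we may replace $M$ by a rational pencil in $\mathcal W$ that has them.

The hyperplane $x=0$ meets $U$ in the line spanned by $v_+-v_-$, where $M_1$ is negative. Hence $M(\xi)=M(\lambda^*)+(\xi-\lambda^*)M_1$ is positive definite on this hyperplane for $\xi$ slightly below $\lambda^*$. Choose such a rational $\xi^1$ and a rational $\xi^2>\lambda^*$, and put $q_j:=-M(\xi^j)$. Both forms vanish at $v_+$, so Lemma~\ref{modellemma} applies.

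The form $-M(\lambda^*)$ is a combination of $q_1$ and $q_2$ with positive weights. So if both are nonnegative at $(1,z)$, then $(1,z)\in U$ and both vanish there. This forces $(1,z)\in\{v_+,v_-\}$. In either case $z_2=\lambda^*$.
\end{proof}

In Theorem~\ref{converse} the degree equals the number of inner variables. With more multipliers it can be exponentially larger. Let $\mathcal V$ be the vector space of polynomial maps $E:\C^\ell\to\C^\ell$ of degree at most two for which
$$G(z):=-z^TE(z)$$
also has degree at most two. This cancellation of cubic terms is familiar from forced dissipative systems \cite{Lorenz}. It lets us replace the equations $E=0$ by convex inequalities.

\begin{lemma}\label{energy}
Let $E\in\mathcal V$ be real, and suppose that the $2\ell$ polynomials $2G\pm E_i$ are strictly concave. If $z^*\in\R^\ell$, $E(z^*)=0$ and $\|z^*\|_1<1/2$, then $z^*$ is the only real solution of the system $2G\pm E_i\ge0$, $i=1,\dots,\ell$.
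\end{lemma}
\begin{proof}
Clearly $z^*$ is a solution. Every solution satisfies
$$\|E(z)\|_\infty\le2G(z)\le2\|z\|_1\|E(z)\|_\infty.$$
So at each solution near $z^*$ we have $E=0$ and $G=0$, and all inequalities are active. If there were a second solution, all inequalities would be strict on the open segment joining it to $z^*$, a contradiction.
\end{proof}

The next result gives one explicit problem in which the \emph{function} $u\mapsto h$ has no expression in radicals, even with arbitrary constants.

\begin{proposition}[an explicit quintic direction]\label{quintic}
Let $X=\{x\in\R^2\mid10|x_2|\le x_1\}$, $z=(a,b,c)$, $G=x_2(a+b+c)-\|z\|^2$, and
$$E=\big(x_1(a-x_2)+ac,\ \ x_1(b-x_2)-bc,\ \ x_1(c-x_2)-a^2+b^2\big).$$
For problem \eqref{P} with the six forms $2G\pm E_i$, the origin is a calm local minimax point satisfying MFCQ and \eqref{ND}. Each $u=(1,t)\in X$ has exactly one certifying direction. Its last entry $c(t)$ is not expressible by radicals over $\C(t)$ on any interval.
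\end{proposition}
\begin{proof}
We have $z^TE=-x_1G$, and the six forms are at most $-\|z\|^2$ when $x=0$. Let $x=(1,t)$ with $|t|\le1/10$. The map $z\mapsto z-E$ is a contraction of the cube $\|z\|_\infty\le0.2$ into the cube $\|z\|_\infty\le0.14$. So $E$ has a zero $z(t)$, analytic in $t$, with $\|z(t)\|_1<1/2$. The first two claims follow from Lemmas~\ref{modellemma} and~\ref{energy}.

Eliminating $a=t/(1+c)$ and $b=t/(1-c)$ gives
$$(c-t)(1-c^2)^2+4t^2c=0.$$
As a quadratic in $t$, the left side has coprime coefficients, and its discriminant $(1-c^2)^2\big((1-c^2)^2-16c^2\big)$ is not a square. So it is irreducible in $\C[t,c]$, and hence over $\C(t)$. As $t\to\infty$, three of its five roots are asymptotic to the cube roots of $4t$. The order of its Galois group is therefore divisible by $5$ and by $3$, so the group contains $A_5$.
\end{proof}

\begin{theorem}[exponentially large Galois groups]\label{galois}
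For each $m\ge4$ there is a problem \eqref{P} with rational coefficients, $X=\R$ and $r=2(m-1)$, such that the origin is a calm local minimax point satisfying MFCQ and \eqref{ND}, and $u=1$ has exactly one certifying direction $h$. The normal closure of $\Q(h)$ has Galois group $S_d$ with
$$d\ge(2^m-1)/3.$$
Consequently, $h$ cannot be obtained from the data by arithmetic operations, radicals, and roots of univariate polynomials of degree less than $d$.
\end{theorem}
\begin{proof}
Let $\ell=m-1\ge3$. Homogenizing $(G,E_1,\dots,E_\ell)$ with a variable $z_0$ identifies $\mathcal V$ with the space of tuples $\omega=(\omega_0,\dots,\omega_\ell)$ of quadratic forms satisfying $\sum_iz_i\omega_i=0$. The group $GL_m(\C)$ acts on $\mathcal V$ by $\omega\mapsto g^T\omega(g\,\cdot)$, and it acts doubly transitively on $\mathbb P^\ell$.

Since $\mathcal V$ contains all affine maps $E$, vanishing at one point of $\mathbb P^\ell$ imposes $\ell$ independent linear conditions, and vanishing at two points imposes $2\ell$. Thus $Z:=\{(\omega,p)\mid\omega(p)=0\}$ is a vector bundle over $\mathbb P^\ell$ with $\dim Z=\dim\mathcal V$, and $Z\to\mathcal V$ is proper. Likewise, the triples $(\omega,p,p')$ with distinct zeros $p,p'$ form a vector bundle over an irreducible base.

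{\bf Step 1:} We show that $Z\to\mathcal V$ is dominant of degree $d\ge J:=|(-2)^m-1|/3$. We use a cyclic example in the manner of Jouanolou \cite{Jouanolou}:
$$\omega_i=z_{i+1}^2-z_{i-1}z_i,\qquad i\in\mathbb Z/m\mathbb Z.$$
This tuple belongs to $\mathcal V$. A point with nonzero coordinates is determined by the ratios $\varrho_i=z_i/z_{i-1}$, which are subject only to $\prod_i\varrho_i=1$. It is a zero of $\omega$ exactly when $\varrho_{i+1}^2\varrho_i=1$ for all $i$. For each $\zeta$ with $\zeta^J=1$, the numbers $\varrho_i=\zeta^{(-2)^{m-i}}$, $i=1,\dots,m$, satisfy all these equations. This gives $J$ distinct zeros. In logarithmic coordinates the linearized equations are $2\delta_{i+1}+\delta_i=0$ for all $i$, and they have only the trivial solution. So the $J$ zeros are simple and persist under perturbation.

{\bf Step 2:} We show that some $\omega$ has one double zero and otherwise simple zeros. Let $e_0,e_1$ be the first two coordinate points, and let $\mathcal D$ be the set of $\omega$ with a nonsimple zero at $e_0$. The Jacobian of $E$ at this zero can be any singular matrix, so $\mathcal D$ is irreducible of codimension $\ell+1$. For general $\omega\in\mathcal D$ the zero at $e_0$ has multiplicity exactly two, as the example $E=(z_2-z_1z_2,\ z_1^2,\ z_3,\dots,z_\ell)$ shows.

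Now consider the $\omega$ that vanish at both $e_0$ and $e_1$. Compare the coefficients of $z_0z_1^2$, $z_0^2z_1$ and $z_0z_1z_i$ in $\sum z_i\omega_i=0$. In the standard charts, the Jacobians at the two zeros take the form
$$\begin{pmatrix}0&a^T\\b&P\end{pmatrix},\qquad\begin{pmatrix}0&-(a+b)^T\\b&P'\end{pmatrix}.$$
Here, for $i,j\ge2$, the numbers $a_i$ and $b_i$ are the coefficients of $z_0z_i$ in $\omega_1$ and of $z_0z_1$ in $\omega_i$, and $P_{ij}$, $P'_{ij}$ are those of $z_0z_j$, $z_1z_j$ in $\omega_i$. They can be prescribed independently.

The determinants are $-a^T\operatorname{adj}(P)b$ and $(a+b)^T\operatorname{adj}(P')b$. A common factor can involve neither $P$ nor $P'$, so it divides every product $a_ib_j$. As $\ell-1\ge2$, it is constant. Hence the $\omega$ with nonsimple zeros at two prescribed points have codimension $2\ell+2$ in $\mathcal V$. Letting the second point vary, we see that the $\omega\in\mathcal D$ with another nonsimple zero have codimension at least $\ell+2$. So a general $\omega\in\mathcal D$ has the required property.

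{\bf Step 3:} We specialize to rational data. By Proposition~\ref{facts}, there are rational $E\in\mathcal V$ arbitrarily close to the identity map whose $d$ zeros have Galois group $S_d$. If $E$ is close enough, it has a real zero $z^*$ with $\|z^*\|_1<1/2$, and the polynomials $2G\pm E_i$ are strictly concave. Let the $q_j$ be their homogenizations, with $x=z_0$. By Lemmas~\ref{modellemma} and~\ref{energy}, problem \eqref{P} has the stated properties, with $h=(0,z^*)$.

Finally, consider a tower of fields over $\Q$ in which each step adjoins a radical or a root of a polynomial of degree less than $d$. The composition factors of the Galois group of its normal closure are cyclic or have order at most $(d-1)!$. Since $d\ge5$, the simple group $A_d$ is not among them. So the tower does not contain all entries of $h$.
\end{proof}

The model of computation in the last assertion is that of \cite{BDEG}. The proof gives no bound on the size of the rational coefficients.

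\section{Directions in the sufficient optimality condition}\label{suf}

The examples above rely on equality in \eqref{cond}. Under the strict inequality a simple choice of $h$ exists, and the question becomes how long its description must be.

\begin{definition}[certifying list]
A certifying list of length $N$ and degree $D\ge1$ consists of $N$ maps $u\mapsto h$ whose entries are quotients of real polynomials of degree at most $D$, such that for each $u\in C_{\min}\setminus\{0\}$ at least one of the maps is defined at $u$ and gives a certifying direction.
\end{definition}

We require neither continuity nor a rule for choosing among the maps. For a unique multiplier, \eqref{hbeta} gives a list of at most $2^r$ linear maps, one for each active set.

\begin{proposition}[finitely many linear maps suffice]\label{finite}
Assume \eqref{ND}. If every $u\in C_{\min}\setminus\{0\}$ has a strictly certifying direction, then there is a finite certifying list of linear maps.
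\end{proposition}
\begin{proof}
By \eqref{first}, $C_{\min}$ is a finite union of faces of $T_X(\bar x)$, and $\Lambda(u)=\{\beta\in\Lambda\mid\nabla_xL(\beta)^Tu=0\}$ for $u\in C_{\min}$. It suffices to treat the cone over a simplex $S\subseteq C_{\min}$ with linearly independent vertices.

On $S$ the map $C(\cdot)$ is Lipschitz by Hoffman's lemma, and $\Lambda(u')\subseteq\Lambda(u)$ for $u'$ near $u$. By compactness there is $\mu>0$ such that each $u\in S$ has some $h\in C(u)$ with $Q_\beta(u,h)\ge\mu$ on $\Lambda(u)$. By \eqref{ND} there is $\gamma>0$ with $Q_\beta(u,h)\le\gamma\|u\|^2$ for all $u$, $h$ and $\beta\in\Lambda$.

Triangulate $S$ with simplices of diameter at most $\sqrt{\mu/\gamma}$, choose such an $h^i$ at each vertex $u^i$, and interpolate linearly. Let $(u,h)=\sum_i\lambda_i(u^i,h^i)$ be a convex combination with positive weights within one simplex. Then $h\in C(u)$, and $\Lambda(u)\subseteq\Lambda(u^i)$ by \eqref{first}. For $\beta\in\Lambda(u)$,
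$$Q_\beta(u,h)=\sum_i\lambda_iQ_\beta(u^i,h^i)-\frac12\sum_{i,j}\lambda_i\lambda_jQ_\beta(u^i-u^j,h^i-h^j)\ge\frac\mu2.$$
So one linear map for each simplex is enough.
\end{proof}

For the lower bound, fix $k\ge1$ and let
$$\varepsilon:=\frac1{100k},\qquad X:=\{x\in\R^2\mid x_1\le100k\,x_2\le2x_1\}.$$
Write $z=(a_1,b_1,\dots,a_k,b_k)$ and $b_0:=x_2$. For $j=1,\dots,k$ define
$$E_j:=x_1(a_j-b_{j-1})+b_{j-1}b_j,\qquad E_j':=x_1b_j-b_{j-1}a_j,$$
and put $G:=\sum_{j=1}^k(a_jb_{j-1}-a_j^2-b_j^2)$. The cubic terms in $z$ cancel again:
\begin{equation}\label{identity}
\sum_{j=1}^k(a_jE_j+b_jE_j')=-x_1G.
\end{equation}
We consider \eqref{P} with the $4k$ integer forms
\begin{equation}\label{forms}
4(G+x_2b_k)\pm E_j,\qquad4(G+x_2b_k)\pm E_j'.
\end{equation}
Repeated squaring is the usual source of doubly exponential quantities; see \cite{BDH}. The usual convex constraints $b_j\ge b_{j-1}^2$ control the variables from one side only. The identity \eqref{identity} gives control from both sides.

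\begin{theorem}[a doubly exponential lower bound]\label{size}
For problem \eqref{P} with the forms \eqref{forms}, the origin is a calm local minimax point satisfying MFCQ and \eqref{ND}, and every $u\in C_{\min}\setminus\{0\}$ has a strictly certifying direction. Every certifying list of length $N$ and degree $D$ satisfies
\begin{equation}\label{bound}
(10^4kN)^{3D}\ge(50k)^{2^k}.
\end{equation}
In particular, if $k\ge4$ and $D=1$, then $N\ge2^{2^k}$.
\end{theorem}
\begin{proof}
At $x=0$ we have $G\le-\|z\|^2/2$ and $|E_j|,|E_j'|\le\|z\|^2/2$. So all forms \eqref{forms} are at most $-\frac32\|z\|^2$ there. By homogeneity it suffices to consider $x=(1,t)$ with $t\in[\varepsilon,2\varepsilon]$.

Let $g(s):=s^2/(1+s^2)$, and let $g_j$ be its $j$th iterate. The point given by
\begin{equation}\label{recursion}
a_j=\frac{b_{j-1}}{1+b_{j-1}^2},\qquad b_j=g(b_{j-1})=g_j(t)
\end{equation}
makes all $E_j$ and $E_j'$ vanish, and hence also $G$. All forms \eqref{forms} then equal $4tg_k(t)>0$. The first assertion follows from Lemma~\ref{modellemma}.

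{\bf Step 1:} We show that every certifying direction $(0,z)$ for $(1,t)$ satisfies
\begin{equation}\label{close}
|b_j-g_j(t)|\le\delta:=(50k)^{-2^k},\qquad j=1,\dots,k.
\end{equation}
Let $e:=\max_j\max\{|E_j|,|E_j'|\}$. Then
$$0\le e/4\le G+tb_k\le-\|z\|^2/2+2t\|z\|,$$
so $\|z\|\le4t\le8\varepsilon$ and $\|z\|_1\le8\varepsilon\sqrt{2k}\le1/8$. By \eqref{identity}, $G\le e/8$. Therefore
\begin{equation}\label{residual}
e\le8tb_k\le16\varepsilon b_k.
\end{equation}
Next, $(1+b_{j-1}^2)(b_j-g(b_{j-1}))=E_j'+b_{j-1}E_j$, which gives $|b_j-g(b_{j-1})|\le1.08\,e$. All $b_j$ and $g_j(t)$ lie in $[-0.08,0.08]$, where $|g'|\le0.16$. By induction, $|b_j-g_j(t)|\le2e$ for all $j$. Substituting in \eqref{residual} gives $e\le0.16\,(g_k(t)+2e)$. Hence $2e\le g_k(t)\le t^{2^k}\le\delta$, which proves \eqref{close}.

{\bf Step 2:} We record two bounds for the iterates. With $M=2^j$,
$$g_j(t)=\frac{t^M}{\Pi_j(t)},\qquad\Pi_0=1,\qquad\Pi_j=\Pi_{j-1}^2+t^{M}.$$
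By induction, $\Pi_j(0)=1$, $\deg\Pi_j\le M$ and $\|\Pi_j\|_1\le2^M-1$. The map $g$ sends the complex disc $|t|\le1/2$ into itself. So $1/\Pi_j$ is holomorphic on this disc and is bounded by $2^M$ on its boundary. By Cauchy's estimates, the absolute values of its first $M$ Taylor coefficients sum to at most $4^M$.

{\bf Step 3:} We prove \eqref{bound}. It is obvious if $D\ge2^k$. Otherwise choose $j\le k$ such that $M=2^j$ satisfies $D<M\le2D$, and put $\nu:=3D$.

Take $\nu N+1$ points in $[\varepsilon,2\varepsilon]$ with equal spacing $\eta=\varepsilon/(\nu N)$. One map of the list is certifying at $(1,t_i)$ for $\nu+1$ of these points, say $t_0<\dots<t_\nu$. On the line $u=(1,t)$, write its entry $b_j$ as $A(t)/B(t)$, where $A$ and $B$ have degree at most $D$ and $\|B\|_1=1$. The polynomial
$$W:=A\Pi_j-Bt^M$$
has degree at most $\nu$, and $|W(t_i)|\le2^M\delta$ by \eqref{close}. Since $|t_i-t_l|\ge|i-l|\eta$ and $\nu!\ge(\nu/3)^\nu$, Lagrange interpolation gives
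$$\|W\|_1\le2^M\delta\sum_{i=0}^\nu\frac{2^\nu}{i!\,(\nu-i)!\,\eta^\nu}=2^M\delta\,\frac{4^\nu}{\nu!\,\eta^\nu}\le2^M\delta\Big(\frac{12N}\varepsilon\Big)^\nu.$$

Because $\deg A<M$, the polynomial $A$ consists of the first $M$ terms of the Taylor series of $W/\Pi_j$. Step 2 yields $\|A\|_1\le4^M\|W\|_1$. Therefore
$$1=\|Bt^M\|_1\le\|A\|_1\|\Pi_j\|_1+\|W\|_1\le2\cdot16^M\delta\Big(\frac{12N}\varepsilon\Big)^{3D}\le\delta\,(9600kN)^{3D},$$
where we used $2\cdot16^M\le8^{3D}$. This proves \eqref{bound}. For $D=1$ and $k\ge4$ it gives $N\ge5.8^{2^k}/(10^4k)\ge2^{2^k}$.
\end{proof}

For linear maps the bound has the right order on this family. In the proof of Proposition~\ref{finite} one can take $S=\{1\}\times[\varepsilon,2\varepsilon]$, an absolute constant $\gamma$, and $\mu=8\varepsilon g_k(\varepsilon)\ge8\varepsilon(\varepsilon/2)^{2^k}$. So the least number $N$ of linear maps satisfies $\log N=\Theta(2^k\log k)$.

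Counting pieces, as is customary for neural networks \cite{Telgarsky}, turns Theorem~\ref{size} into unconditional bounds on the size of explicit descriptions.

\begin{corollary}[size of explicit directions]
Let $k\ge4$, and let $h(u)$ be a certifying direction for each nonzero $u\in C_{\min}$ in the problem of Theorem~\ref{size}.
\begin{itemize}
\item[(i)] A feedforward ReLU network computing $h$, of any depth and with any real weights, has at least $2^k$ units.
\item[(ii)] Formulas for the entries of $h$, built from $u_1,u_2$, real constants and the operations $+,-,\times,/,\max,\min,|\cdot|$, have total length $\Omega(2^{k/2})$.
\end{itemize}
\end{corollary}
\begin{proof}
A network with $s$ units gives a list of at most $2^s$ affine maps. In formulas of total length $s$, resolving each $\max$, $\min$ and $|\cdot|$ in both ways gives a list with $N\le2^s$ and $D\le s$. Now apply Theorem~\ref{size}.
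\end{proof}

These bounds do not extend to programs that both perform general arithmetic and reuse intermediate results, since \eqref{recursion} is such a program with $O(k)$ steps.

\section{Concluding Remarks}\label{concl}

For a polyhedral outer set, under MFCQ and \eqref{ND}, the direction in the second-order conditions of \cite{MaYe} can be reached by arithmetic operations when the multipliers form a point or a segment, and in general not beyond that. With more multipliers, the necessary condition can require equations of exponential degree, and the sufficient condition can require doubly exponentially many linear pieces. Two questions remain open here. Theorem~\ref{field}(b) treats each instance separately, and we do not know whether finitely many rational formulas in the data cover all instances of given dimensions with a segment of multipliers. We also do not know the exact largest degree in Theorem~\ref{field}(a) as a function of $m$.

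\end{document}
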